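# STEP SIZES OF THE EXPLICIT SCHEME FOR ACCRETIVE OPERATORS AND PROJECTIONS OF NORM ONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $E$ be a uniformly convex space with modulus of smoothness of power type $s\le 2$. Let $A$ be an m-accretive operator in $E$ which has a nonempty bounded set of zeros and satisfies the convergence condition. Nevanlinna and Reich proved that the scheme $x_{n+1}=x_n-\lambda_ny_n$, with $y_n\in Ax_n$ bounded, converges for positive $\{\lambda_n\}\in l^s\setminus l^1$. We ask whether larger steps can be allowed. For nonincreasing steps they cannot in any infinite-dimensional $L^p$, $1<p<\infty$. However, if $3\le\dim E<\infty$ and the norm lies in a certain open dense set, then $l^s$ can be replaced by $l^q$ for some $q>s$. In particular, steps of order $n^{-1/2}$ can fail for the Euclidean norm, but always succeed for some norms arbitrarily close to it. For a $C^3$ norm in dimension three, the exponent 2 is optimal if and only if some plane is the range of a projection of norm one.

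## 1. Introduction

In [8], O. Nevanlinna and S. Reich carried A. Pazy's convergence condition [9] over to Banach spaces and applied it to the explicit scheme for finding a zero of an accretive operator. Their steps satisfy $\sum\lambda_n=\infty$ and $\sum\lambda_nb(\lambda_n)<\infty$, where $b$ measures the smoothness of the norm. The second requirement always implies $\sum\lambda_n^2<\infty$, and reduces to it in Hilbert space. It prevents the iterates from drifting along the set of zeros. Our purpose is to find out whether smoothness really determines which steps can be used, and whether Hilbert space is really the most favorable case. For operators with a bounded set of zeros, both answers are negative.

Section 2 contains the definition of an admissible sequence of steps. In Section 3 we show that, for nonincreasing steps, the condition of [8] is necessary in infinite-dimensional $L^p$ and in Hilbert spaces of dimension at least two. In Section 4 we introduce a geometric property which holds for an open dense set of norms in each finite dimension $d\ge3$. It forces an m-accretive operator whose domain is not contained in a line to satisfy a Hölder estimate inside every segment of zeros (Section 5). In Section 6 we use this estimate to raise the exponent of summability. We also determine the three-dimensional spaces with a $C^3$ norm in which this can be done. Section 7 shows that the improvement has a limit and lists the cases we leave open.

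For later work on the convergence condition see [4, 10], and for square summable steps in convex minimization see [1]. Criteria which need no summability, such as that of [14], bound $(y_n,J(x_n-z))$ from below in terms of $|x_n-z|$ for one fixed zero $z$, and thereby exclude drift. Iterates which cross a set repeatedly while drifting along it occur, for nonconvex functions, in [11]. The scarcity of projections of norm one is known from [2, 5], and Lemma 2 adapts the tangent cone argument of [3]. Theorem 2 was suggested by Kovalev's theorem [6] on the quasisymmetry of $\delta$-monotone maps. There the additional hypothesis concerns the map, whereas here it concerns the space.

## 2. Admissible sequences

Throughout, $E$ is a real Banach space, and $E$ and $E^*$ are uniformly convex. In finite dimension this means that $E$ is smooth and strictly convex. The duality map $J$, given by $(x,Jx)=|x|^2=|Jx|^2$, is then continuous, odd and homogeneous. A *plane* is a two-dimensional linear subspace. A subspace is *contractively complemented* if it is the range of a linear projection of norm one. Differentiability of a norm always refers to points other than the origin.

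An operator $A\subset E\times E$ is accretive if $(y-y',J(x-x'))\ge0$ for all $[x,y],[x',y']\in A$. It is m-accretive if also $R(I+rA)=E$ for one, and hence every, $r>0$. In that case its graph is closed and its resolvents are nonexpansive. Suppose that $A^{-1}0\neq\emptyset$, and let $P$ be the nearest point mapping onto this closed convex set. The *convergence condition* requires that $\liminf|x_n-Px_n|=0$ for every bounded sequence $[x_n,y_n]\in A$ with $(y_n,J(x_n-Px_n))\to0$.

We call $E$ *$s$-smooth*, $1<s\le2$, if its modulus of smoothness is $O(t^s)$. By [13] there is then a constant $K_s$ such that

$$|x+y|^s\le|x|^s+s|x|^{s-2}(y,Jx)+K_s|y|^s,\tag{2.1}$$

where the middle term is zero for $x=0$. A finite-dimensional space with a $C^2$ norm is 2-smooth.

A *step sequence* is a positive sequence with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. The explicit scheme is

$$x_{n+1}=x_n-\lambda_ny_n,\qquad y_n\in Ax_n,\qquad \sup_n|y_n|<\infty.\tag{2.2}$$

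We say that a step sequence is *admissible in $E$* if the following holds: whenever $A$ is m-accretive, has a nonempty bounded set of zeros and satisfies the convergence condition, every solution of (2.2) converges strongly to a zero of $A$. By [8, theorem 3], every step sequence in $l^s$ is admissible in an $s$-smooth space.

**LEMMA 1.** *A step sequence which is admissible in $E$ is admissible in every contractively complemented subspace $X$.*

PROOF. Let $Q$ be the projection. For $x\in X$ the functional $Q^*Jx$ has the defining properties of $Jx$, so $Jx$ vanishes on $\ker Q$. If $A$ is m-accretive in $X$, it follows that $x\mapsto Ax+\ker Q$, with domain $D(A)$, is m-accretive in $E$. It has the same zeros as $A$, inherits the convergence condition, and contains $A$. □

## 3. Spaces in which the condition is necessary

We write $N_D$ for the normal cone of a closed convex subset $D$ of the line or of the Euclidean plane. Angle brackets enclose coordinates.

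**THEOREM 1.** *Let $\{\lambda_n\}$ be nonincreasing and admissible in $E$.*

(a) *If $E$ contains a contractively complemented isometric copy of $l^p$, then $\{\lambda_n\}\in l^p$.*

(b) *If $E$ contains a contractively complemented plane whose norm is $C^3$ near some point, then $\{\lambda_n\}\in l^2$.*

In both parts we construct an operator whose zeros form a segment. Step $2j$ leaves the segment, and step $2j+1$ returns to it at a slightly different place. Put $a_j=\lambda_{2j+1}$. By monotonicity, $\{a_j\}$ and $\{\lambda_n\}$ belong to the same spaces $l^p$.

PROOF OF (a). By Lemma 1 we may take $E=l^p$. Suppose that $\sum a_j^p=\infty$. Let $r_j=2a_j$, fix $c>0$ with $c\le(2p)^{-p}$ and $cr_0^p\le1$, and set

$$\eta_j(w)=c\min\{w,r_j\}^p/r_j,\qquad w\ge0.$$

Signs $\sigma_j=\pm1$ will be chosen below. For $x=\langle t,w_0,w_1,\dots\rangle$ and $y=\langle v,h_0,h_1,\dots\rangle$ in $l^p$, let $y\in Ax$ mean that $|t|\le1$, all $w_j\ge0$, and

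$$h_j\in1+w_j/r_j+N_{[0,\infty)}(w_j),\qquad v\in\sum_j\eta_j(w_j)(t-\sigma_j)+N_{[-1,1]}(t).$$

Since $h_j\ge1$ when $w_j>0$, only finitely many $w_j$ are nonzero.

The functional $Jx$ is a positive multiple of the sequence obtained by applying $\xi\mapsto|\xi|^{p-1}\operatorname{sgn}\xi$ to each coordinate. The normal cones therefore make a nonnegative contribution to the accretivity inequality. It suffices to show, for each $j$, that

$$\{\eta_j(w)(t-\sigma_j)-\eta_j(w')(t'-\sigma_j)\}|t-t'|^{p-1}\operatorname{sgn}(t-t')+|w-w'|^p/r_j\ge0.\tag{3.1}$$

We may assume that $\zeta=w-w'\ge0$. Put $m=\min\{w,r_j\}$ and $\xi=m|t-t'|$. The expression in braces equals

$$\eta_j(w)(t-t')+(\eta_j(w)-\eta_j(w'))(t'-\sigma_j),$$

and $0\le\eta_j(w)-\eta_j(w')\le cpm^{p-1}\zeta/r_j$. Thus the left side of (3.1) is at least $(c\xi^p-2cp\xi^{p-1}\zeta+\zeta^p)/r_j$. The negative term is dominated by the first term if $\xi\ge2p\zeta$, and by the last otherwise. Hence $A$ is accretive.

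To solve $x+Ax\ni\langle\tau,z_0,z_1,\dots\rangle$, take $w_j=(z_j-1)^+/(1+1/r_j)$. Only finitely many of these numbers are nonzero, and $t$ is then found from a scalar maximal monotone equation. So $A$ is m-accretive. Its zeros are the points $\langle t,0\rangle$ with $|t|\le1$. The convergence condition holds because, for $x=\langle t,w\rangle$ with $w\ne0$,

$$(y,J(x-Px))=|w|^{2-p}\sum_jh_jw_j^{p-1}\ge|w|=|x-Px|.$$

Start at $x_0=0$. At $x_{2j}=\langle t_j,0\rangle$ choose the vector $y_{2j}$ whose only nonzero coordinate is $h_j=-r_j/\lambda_{2j}\in[-2,0)$. Then $x_{2j+1}$ has $w_j=r_j$. Choose $y_{2j+1}$ with $h_j=2$, $v=cr_j^{p-1}(t_j-\sigma_j)$ and all other coordinates zero. We obtain $x_{2j+2}=\langle t_{j+1},0\rangle$, where

$$t_{j+1}-\sigma_j=(1-cr_j^p/2)(t_j-\sigma_j).$$

Let $\sigma_j$ be alternately $1$ and $-1$ on sufficiently long blocks. Since $\sum r_j^p=\infty$, both $1$ and $-1$ are then cluster points of $\{t_j\}$. This contradicts admissibility. □

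PROOF OF (b). We may assume that $E$ is the plane in question. Its unit circle contains no segment, so there is a unit vector $e$ near which the norm is $C^3$ and at which the curvature is positive. Choose $u\neq0$ with $(u,Je)=0$, and write $\langle t,w\rangle=te+wu$. Scale $u$ so that $g(t,w)=\frac12|te+wu|^2$ has $g_{ww}(1,0)=1$.

There are $c,C>0$ such that for each $x=\langle t,w\rangle$ some $\mu\ge c$ satisfies

$$(u,Jx)=\mu w,\qquad|(e,Jx)-\mu t|\le C|w|.\tag{3.2}$$

For directions near $\pm e$ this follows from homogeneity and the expansions $g_w(1,w)=w+O(w^2)$ and $g_t(1,w)=1+O(w)$. For the other directions it follows by compactness, since $g(t,\cdot)$ is strictly convex with its minimum at zero. Fix $K\ge2$ so large that

$$c(v^2+Kw^2)-C|vw|\ge\tfrac c2(v^2+w^2)\qquad\text{for all }v,w.$$

Suppose that $\sum a_j^2=\infty$, and take $j_0$ with $5Ka_{j_0}\le1$. Beyond $j_0$ choose finite blocks of consecutive integers $I_1<I_2<\cdots$ such that $\sum_{j\in I_k}a_j^2>2^{k+2}$ and the intervals

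$$L_k=[\tfrac14\min_{I_k}a_j,\ 5\max_{I_k}a_j]$$

are disjoint. Define $\varphi\in C^1[0,\infty)$ by requiring that $\varphi(0)=0$ and that $\varphi'$ be equal to $(-2)^{-k}$ on $L_k$, affine between these intervals, and constant to the right of $L_1$. Let $V(w)$ be the variation of $\varphi'$ on $[0,w]$. Then $V$ is continuous, $|\varphi'|\le V\le3/2$, and

$$2^{-k-1}a_j\le(-1)^k\varphi(w)\le\tfrac14\qquad\text{for }j\in I_k,\quad a_j\le w\le5a_j.\tag{3.3}$$

On $D=[-1,1]\times[0,\infty)$ put

$$B\langle\sigma,w\rangle=\langle-\varphi(w),\,1+V(w)+\sigma\varphi'(w)\rangle+N_D\langle\sigma,w\rangle.$$

The first term results from applying $\langle-\partial_\sigma,\partial_w\rangle$ to $\int_0^w(1+V)+\sigma\varphi(w)$, which is affine in $\sigma$ and convex in $w$. It is therefore continuous and monotone on $D$. By [12], its sum with $N_D$ is maximal monotone for the Euclidean scalar product. Define

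$$A=\{[\langle\sigma+v,w\rangle,\langle v,h+Kw\rangle]:\ \langle v,h\rangle\in B\langle\sigma,w\rangle\}.$$

If $\Delta$ denotes the difference between two elements of this graph, then (3.2) and the monotonicity of $B$ give

$$(\Delta y,J\Delta x)\ge c\{(\Delta v)^2+K(\Delta w)^2\}-C|\Delta v\,\Delta w|\ge\tfrac c2\{(\Delta v)^2+(\Delta w)^2\}.\tag{3.4}$$

The equation $x+Ax\ni\langle z_1,z_2\rangle$ amounts to

$$\langle\sigma/2,(1+K)w\rangle+B\langle\sigma,w\rangle\ni\langle z_1/2,z_2\rangle.$$

It is solvable because the left side is maximal monotone and strongly monotone. Hence $A$ is m-accretive. Its zeros form the segment $[-e,e]$. Since $|x-Px|\le|\langle v,w\rangle|$, (3.4) implies the convergence condition.

Let $|t|\le1$. Then $A\langle t,0\rangle$ contains $\langle0,h\rangle$ for every $h\le1$. For $w>0$, let $\sigma$ be the point of $[-1,1]$ nearest to $t+\varphi(w)$. Then $A\langle t,w\rangle$ contains $\langle t-\sigma,H(t,w)\rangle$, where

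$$H(t,w)=1+V(w)+\sigma\varphi'(w)+Kw$$

is continuous and lies between $1$ and $4+Kw$.

Put $x_n=0$ for $n\le2j_0$. Given $x_{2j}=\langle t_j,0\rangle$ with $|t_j|\le1$, the intermediate value theorem provides $w\in[a_j,5a_j]$ with $w=a_jH(t_j,w)$. Take

$$y_{2j}=\langle0,-w/\lambda_{2j}\rangle,\qquad y_{2j+1}=\langle t_j-\sigma,H(t_j,w)\rangle.$$

These vectors are uniformly bounded, and $x_{2j+2}=\langle t_{j+1},0\rangle$ with $t_{j+1}=t_j+a_j(\sigma-t_j)\in[-1,1]$. If $j\in I_k$ and $(-1)^kt_j\le\frac12$, then (3.3) yields

$$(-1)^k(t_{j+1}-t_j)\ge2^{-k-1}a_j^2.$$

This cannot hold throughout $I_k$, since the right sides add up to more than 2. Thus each $I_k$ contains a $j$ with $(-1)^kt_j>\frac12$, and $\{x_n\}$ diverges. □

**COROLLARY 1.** *Let $E$ be an $L^p$ space, $1<p<\infty$, of dimension at least two, and of infinite dimension if $p<2$. A nonincreasing step sequence is admissible in $E$ if and only if it belongs to $l^{\min\{p,2\}}$.*

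Indeed, $E$ is $\min\{p,2\}$-smooth, and disjointly supported unit vectors span a contractively complemented $l^p$ space. Theorem 1(b) also applies when $E$ is a complex space regarded as a real one, since a complex line is a contractively complemented Euclidean plane.

## 4. The spanning condition

Let $3\le\dim E<\infty$. We say that $E$ satisfies the *spanning condition* if $J(Y)$ spans $E^*$ for every plane $Y$. The condition fails exactly when there are a plane $Y$ and a vector $u\ne0$ with $(u,Jy)=0$ for all $y\in Y$. Equivalently,

$$|y+u|\ge|y|\qquad\text{for all }y\in Y.\tag{4.1}$$

This says that $u\notin Y$ and that the projection of $Y+\mathbb Ru$ onto $Y$ along $u$ has norm one. In dimension three, therefore, the spanning condition holds if and only if no plane is contractively complemented.

The next proposition is a variant of the results of [2, 5]. Norms are compared uniformly on bounded sets.

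**PROPOSITION 1.** *For $d\ge3$, the norms on $\mathbb R^d$ for which no plane $Y$ and vector $u\ne0$ satisfy* (4.1) *form an open set. The strictly convex $C^4$ norms in this set are dense among all norms.*

PROOF. Openness follows from the compactness of the sphere and of the set of planes.

We first choose functionals $f_1,\dots,f_{7d}$. For a fixed plane $Y$, linear dependence of $f_i|_Y$ and $f_j|_Y$ is one nontrivial polynomial equation in $f_i,f_j$. Disjoint pairs of indices involve disjoint variables, and the planes form a manifold of dimension $2d-4$. Hence the families which have $2d-3$ disjoint dependent pairs on some plane form a semialgebraic set of positive codimension. Take a family outside this set in which any $d$ functionals are independent.

Given $Y$, group the indices according to the subspace $Y\cap\ker f_i$. A class with $m\ge2$ members supplies at least $m/3$ disjoint dependent pairs. Such classes therefore contain at most $6d-12$ indices in all. It follows that at least $d$ indices $i$ are alone in their class and have $f_i|_Y\ne0$.

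Strictly convex $C^\infty$ norms are dense. Let $|\cdot|_0$ be one, and for $\varepsilon>0$ define a strictly convex $C^4$ norm by

$$|x|^5=|x|_0^5+\varepsilon\sum_i|f_i(x)|^5.$$

If (4.1) holds, the derivative of $|x|^5$ in the direction $u$ vanishes on $Y$. Consequently $\sum_if_i(u)f_i(y)|f_i(y)|^3$ is $C^\infty$ on $Y\setminus\{0\}$. Let $i$ be one of the $d$ indices just found. At a nonzero point of $Y\cap\ker f_i$ the function $f_i|f_i|^3$ is not $C^\infty$ on $Y$, while all the other terms are. Thus $f_i(u)=0$ for $d$ indices, and $u=0$. □

The spanning condition leaves very few possible domains and zero sets.

**LEMMA 2.** *Let $E$ satisfy the spanning condition, and let $A$ be m-accretive with $A^{-1}0\neq\emptyset$. Each of the sets $A^{-1}0$ and $D(A)$ is either contained in a line or equal to $E$. If $D(A)=E$, then $A$ is bounded on bounded sets.*

PROOF. Let $G$ be $A^{-1}0$ or $\operatorname{cl}D(A)$. It is the fixed point set of a nonexpansive map $T:E\to E$. In the first case $T$ is a resolvent. In the second it is a limit of $(I+rA)^{-1}$ along a sequence $r\to0$, which exists by the Arzelà–Ascoli theorem. By strict convexity, $G$ is convex.

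Suppose that $\dim G\ge2$ and $G\ne E$. If $G$ has empty interior, let $z$ be a point of its relative interior. Otherwise let $z$ be a boundary point with a unique supporting hyperplane. In both cases the closed cone generated by $z-G$ contains a plane $Y$, and there are points $x_n\notin G$ tending to $z$. We may assume that $(x_n-Tx_n)/|x_n-Tx_n|\to u$.

For $g\in G$ we have $(x_n-Tx_n,J(x_n-g))\ge0$, and hence $(u,J(z-g))\ge0$. So $(u,Jy)\ge0$ on $Y$, and equality holds because $J$ is odd. This contradicts the spanning condition.

Finally, let $D(A)$ be dense. If $A$ were unbounded on a bounded set, there would be $[x_n,y_n]\in A$ with $x_n\to z$, $|y_n|\to\infty$ and $y_n/|y_n|\to u$. Accretivity would give $(u,J(z-x))\ge0$ for all $x\in D(A)$, which is false near $x=z+u$. Thus $A$ is bounded on bounded sets. Since its graph is closed, $D(A)=E$. □

## 5. A Hölder estimate

A monotone operator in Euclidean space may jump at every point of a segment of zeros, as the subdifferential of the distance to the segment does. The spanning condition rules this out.

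**THEOREM 2.** *Let $E$ satisfy the spanning condition. There is $\alpha\in(0,1)$, depending only on $E$, with the following property. If $A$ is m-accretive, $D(A)$ is not contained in a line, and $z$ is the midpoint of two distinct zeros of $A$, then there are a constant $C$ and a neighborhood $U$ of $z$ such that*

$$|y|\le C|x-Px|^\alpha\qquad\text{for }x\in U,\quad y\in Ax.\tag{5.1}$$

PROOF. We shall twice take a limit of m-accretive operators $B_n$ with $0\in B_n0$. Along a subsequence the resolvents $(I+B_n)^{-1}$ converge locally uniformly to a map $T$. The operator $B=\{[Tx,x-Tx]:x\in E\}$ is then m-accretive. Its elements are precisely the limits of elements of the $B_n$ along this subsequence.

Write $M_B(r)=\sup\{|y|:y\in Bx,\ |x|\le r\}$. We claim that there is $\theta\in(0,\frac12)$ such that

$$M_B(\theta)\le\tfrac12M_B(1)\tag{5.2}$$

whenever $B$ is m-accretive, $D(B)=E$, and $0\in B(te)$ for some unit vector $e$ and all $|t|\le1/\theta$.

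Otherwise there are counterexamples $B_n$, $e_n$ for $\theta=1/n$. By Lemma 2 we can multiply $B_n$ by a positive number so that $M_{B_n}(1)=1$. Pass to limits $B$ and $e$. Every point of $\mathbb Re$ is a zero of $B$. The set $K=B0$ lies in the unit ball, and it contains both $0$ and a vector of norm at least $\frac12$. We shall show that $K$ is a singleton, which is a contradiction.

If $[x,y]\in B$, then $(y,J(x-te))\ge0$ for all $t$. Dividing by $|t|$ and letting $t\to\pm\infty$, we find that $(y,Je)=0$. The resolvent $T$ of $B$ therefore satisfies $(Tx,Je)=(x,Je)$. It follows that the vector $T(x+te)-Tx$ has norm at most $|t|$, while $Je$ takes the value $t$ on it. By strict convexity it equals $te$. Hence $B(x+te)=Bx$, and in particular $B(te)=K$ for all $t$.

Now let $B'$ be a limit of the m-accretive operators $x\mapsto B(x/n)$. Then $K\subset B'(te)$ for all $t$, and $R(B')\subset K$ because $B$ is closed. Since $R(I+B')=E$ and $K$ is bounded, there is $[x,k]\in B'$ with $x\notin\mathbb Re$. The zeros of the m-accretive operator $B'-k$ include $\mathbb Re$ and $x$. By Lemma 2 they fill $E$. For $k'\in K\subset B'0$, accretivity now gives $(k'-k,J\xi)\ge0$ for all $\xi\in E$. So $k'=k$, and (5.2) is proved.

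To deduce (5.1), assume that $z=0$ and that $te\in A^{-1}0$ for $|t|\le2\ell$, where $|e|=1$ and $\ell>0$. If $A^{-1}0=E$, then $A=0$. Otherwise Lemma 2 shows that $A^{-1}0\subset\mathbb Re$, that $D(A)=E$, and that $A$ is bounded on bounded sets. For $|t|\le\ell$ and $0<r\le\theta\ell$ we may apply (5.2) to $x\mapsto A(te+rx)$. Define $\alpha$ by $\theta^\alpha=\frac12$. Iteration gives

$$\sup\{|y|:y\in Ax,\ |x-te|\le r\}\le Cr^\alpha$$

uniformly for these $t$ and $r$. For $x$ near $0$ take $te=Px$. □

The estimate does not extend to endpoints of the zero set. For a unit vector $e$, let $Ax=e+x/|x|$ when $x\ne0$, and let $A0$ be the closed unit ball centered at $e$. This operator is m-accretive, its zeros form a ray, and it jumps at the endpoint of the ray.

## 6. Larger steps

**THEOREM 3.** *Let $E$ be an $s$-smooth space with $3\le\dim E<\infty$ which satisfies the spanning condition. Put $q=s/(1-\alpha)>s$, with $\alpha$ as in Theorem 2. Then every step sequence in $l^q$, monotone or not, is admissible in $E$.*

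PROOF. Let $A$ be as in the definition of admissibility, and let $\{x_n\}$ satisfy (2.2). By Lemma 2 the bounded set $F=A^{-1}0$ is a point or a segment. Assume first that $D(A)=E$.

Fix $\varepsilon>0$. Given $[x,y]\in A$ with $|x-Px|>\varepsilon$, let $x'$ be the point of the segment from $Px$ to $x$ at distance $\varepsilon$ from $Px$, and take $y'\in Ax'$. Then $Px'=Px$ and $(y-y',J(x-Px))\ge0$. The pairs $[x',y']$ form a bounded set. The convergence condition therefore provides $c_\varepsilon>0$ such that

$$(y,J(x-Px))\ge c_\varepsilon|x-Px|\qquad\text{if }|x-Px|>\varepsilon.\tag{6.1}$$

Let $d_n=|x_n-Px_n|$. By (6.1) and uniform smoothness, for all large $n$ with $d_n>\varepsilon$ we have

$$d_{n+1}\le|x_n-Px_n-\lambda_ny_n|\le d_n-c_\varepsilon\lambda_n/2.$$

Since $\sum\lambda_n=\infty$ and $x_{n+1}-x_n\to0$, it follows that $d_n\to0$. The cluster points of $\{x_n\}$ thus form a nonempty connected subset of $F$. If the sequence diverges, one of them lies in the relative interior of the segment $F$. We may assume that this cluster point is $0$, and that $te\in F$ for $|t|\le\ell$, where $|e|=1$ and $\ell>0$. It is enough to prove that $x_n\to0$.

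Put $\Psi=0$ on $\mathbb Re$, and elsewhere let

$$\Psi(x)=\Big(\int_{-\infty}^\infty|x-te|^{-2}\,dt\Big)^{-1}.$$

This function is positively homogeneous of degree one, invariant under translation along $e$, and $C^1$ off $\mathbb Re$. It is therefore comparable to the distance from $\mathbb Re$, which equals $|x-Px|$ near the origin. Its derivative is given by

$$(y,\Psi'(x))=2\Psi(x)^2\int_{-\infty}^\infty\frac{(y,J(x-te))}{|x-te|^4}\,dt.\tag{6.2}$$

Let $G(x,y)$ denote the right side with the integrand replaced by its absolute value. If $G(x,y)=0$, then $(y,J\xi)=0$ on the line $x+\mathbb Re$, and hence on the plane spanned by $x$ and $e$. The spanning condition then gives $y=0$. Moreover, $G$ is continuous and is unchanged when $x$ is dilated or translated along $e$. By compactness, $G(x,y)\ge3c|y|$ for some $c>0$.

If $y\in Ax$, the integrand in (6.2) is nonnegative for $|t|\le\ell$. If also $|x|\le\ell/2$, the integral of its absolute value over $|t|>\ell$ is at most $C|y|$. Here and below $C$ denotes various constants. Consequently there is a ball $U$ about the origin in which (5.1) holds and

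$$(y,\Psi'(x))\ge(3c-C\Psi(x)^2)|y|\ge2c|y|,\qquad x\in U\setminus\mathbb Re,\quad y\in Ax.\tag{6.3}$$

The invariance properties of $\Psi$ and the continuity of $\Psi'$ also provide $\kappa>0$ such that

$$\Psi(x-u)\le\Psi(x)-(u,\Psi'(x))+c|u|\qquad\text{if }0<|u|\le\kappa\Psi(x).\tag{6.4}$$

Let $x_n\in U$, and write $\Psi_n=\Psi(x_n)$ and $\delta_n=\lambda_n|y_n|$. If $\delta_n\le\kappa\Psi_n$, then (6.3) and (6.4) give $\Psi_{n+1}+c\delta_n\le\Psi_n$. Hence $\Psi_{n+1}^s+c^s\delta_n^s\le\Psi_n^s$.

If $\delta_n>\kappa\Psi_n$, then $\Psi_{n+1}\le C\delta_n$, and (5.1) yields

$$\delta_n\le C\lambda_n\Psi_n^\alpha\le C\lambda_n\delta_n^\alpha,$$

so that $\delta_n^s\le C\lambda_n^q$. In both cases,

$$\Psi_{n+1}^s+c^s\delta_n^s\le\Psi_n^s+C\lambda_n^q.$$

Since $(y_n,Jx_n)\ge0$, (2.1) shows that $|x_{n+1}|^s\le|x_n|^s+K_s\delta_n^s$. The function $\Phi(x)=|x|^s+K_sc^{-s}\Psi(x)^s$ therefore satisfies

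$$\Phi(x_{n+1})\le\Phi(x_n)+C\lambda_n^q\qquad\text{whenever }x_n\in U.\tag{6.5}$$

Let $\varepsilon>0$ be so small that $\Phi(x)<\varepsilon$ implies $x\in U$. As $0$ is a cluster point, there is $m$ with $\Phi(x_m)+C\sum_{n\ge m}\lambda_n^q<\varepsilon$. By (6.5) and induction, $\Phi(x_n)<\varepsilon$ for all $n\ge m$. Thus $x_n\to0$.

It remains to consider the case where $D(A)$ lies on a line, which we may take through the origin. Then $x_n$ and $y_n$ lie on this line, and the part of $A$ in it is a maximal monotone graph in $\mathbb R$ with zero set $F$. Monotonicity gives (6.1) for this graph, so again $d_n\to0$. The graph vanishes in the interior of $F$. A sequence with a cluster point there is eventually constant, and convergence follows as before. □

Theorems 1 and 3 together give the following alternative.

**COROLLARY 2.** *Let $E$ be three-dimensional, with a strictly convex $C^3$ norm. If some plane is contractively complemented, then a nonincreasing step sequence is admissible if and only if it belongs to $l^2$. If no plane is contractively complemented, then there is $q>2$ such that every step sequence in $l^q$ is admissible.*

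For every $d\ge3$, the sequence $(n+1)^{-1/2}$ is not admissible in Euclidean $\mathbb R^d$, by Theorem 1. By Proposition 1 and Theorem 3, there are norms arbitrarily close to the Euclidean one for which it is admissible. For each of these norms, so is $(n+1)^{-\beta}$ for some $\beta<\frac12$.

## 7. Limits of the improvement

The exponent in Theorem 3 comes from a compactness argument, and we have no numerical value for it. For a fixed 2-smooth norm it cannot be arbitrarily large. Unlike those of Section 3, the operator which shows this is single-valued and continuous.

**PROPOSITION 2.** *Let $E$ be 2-smooth, with $2\le\dim E<\infty$. There are $\beta>0$ and a step sequence $\lambda_n\sim2n^{-\beta}$ which is not admissible in $E$.*

PROOF. Choose a Euclidean norm $\|\cdot\|\le|\cdot|$ and a vector $e$ with $\|e\|=|e|=1$. Then $(y,Je)=e\cdot y$. Let $\xi=\tau e+\omega$ with $\omega\perp e$. By convexity, and because $J$ is Lipschitzian in a 2-smooth space, there is $C\ge1$ such that

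$$(\omega,J\xi)\ge\tfrac12(|\xi|^2-\tau^2)\ge\tfrac12\|\omega\|^2,\qquad|(y,J\xi)-\tau\,e\cdot y|\le C\|y\|\|\omega\|.\tag{7.1}$$

Set $\varepsilon=1/(4C)$. For $x=te+w$ with $w\perp e$, let $r=\min\{\|w\|,1\}$, and let $\bar t$ be the point of $[-1,1]$ nearest to $t$. Define

$$Ax=\delta\{r^2(\bar t-\sin\log r)+t-\bar t\}e+r^{-\varepsilon}w,$$

extended by continuity to $w=0$. Except where $|t|=1$ or $\|w\|\in\{0,1\}$, its derivative has the form

$$A'(x)\xi=(a\tau+b\cdot\omega)e+r^{-\varepsilon}(\omega+R\omega),$$

where $\delta r^2\le a\le\delta$, $\|b\|\le5\delta r$, $R\omega\perp e$ and $\|R\|\le\varepsilon$. By (7.1),

$$(A'(x)\xi,J\xi)\ge a\tau^2-(\|b\|+Ca)|\tau|\|\omega\|+(\tfrac14-C\|b\|)\|\omega\|^2.$$

Since $(\|b\|+Ca)^2\le(5+C)^2\delta a$, this is at least $\|\omega\|^2/8$ if $\delta\in(0,\frac12)$ is small enough. Integration along segments and continuity give

$$(Ax-Ax',J(x-x'))\ge\|w-w'\|^2/8.$$

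A continuous accretive map defined on all of $E$ is m-accretive [7]. The zeros of $A$ form $[-e,e]$. Off this segment $(Ax,J(x-Px))>0$, by the last inequality if $w\ne0$ and directly if $w=0$. The convergence condition follows by compactness.

Let $r_n=(n+1)^{-1/4}$ and $\lambda_n=(r_n+r_{n+1})r_n^{\varepsilon-1}\sim2n^{-\varepsilon/4}$. If $u\perp e$ and $\|u\|=1$, then $x_n=t_ne+(-1)^nr_nu$ solves (2.2), where $t_0=0$ and

$$t_{n+1}=t_n+\gamma_n(\sin\log r_n-t_n),\qquad\gamma_n=\delta\lambda_nr_n^2\in[\delta(n+1)^{-3/4},1].$$

There are arbitrarily large $N$ such that $\sin\log r_n\ge\frac12$ for $N\le n\le2N$, and others such that $\sin\log r_n\le-\frac12$ there. The sums of $\gamma_n$ over these ranges tend to infinity. Hence $\limsup t_n\ge\frac12$ and $\liminf t_n\le-\frac12$. □

Several cases are not settled by our results. For $d\ge4$ a space may fail the spanning condition without our having a contractively complemented plane to work with, so we obtain no alternative like Corollary 2. Corollary 1 does not cover finite-dimensional $L^p$ with $p<2$. Theorem 3, unlike the theorem of [8], assumes that the set of zeros is bounded. Finally, we do not know whether there is an infinite-dimensional space in which every step sequence in $l^q$ is admissible for some $q>2$.

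## References

1. Ya. I. Alber, A. N. Iusem and M. V. Solodov, *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*, Math. Programming **81** (1998), 23–35.

2. A. P. Bosznay and B. M. Garay, *On norms of projections*, Acta Sci. Math. (Szeged) **50** (1986), 87–92.

3. R. E. Bruck, *A characterization of Hilbert space*, Proc. Amer. Math. Soc. **43** (1974), 173–175.

4. R. E. Bruck and S. Reich, *A general convergence principle in nonlinear functional analysis*, Nonlinear Anal. **4** (1980), 939–950.

5. T. Kobos, *A uniform estimate of the relative projection constant*, J. Approx. Theory **225** (2018), 58–75.

6. L. V. Kovalev, *Quasiconformal geometry of monotone mappings*, J. London Math. Soc. **75** (2007), 391–408.

7. R. H. Martin, *A global existence theorem for autonomous differential equations in a Banach space*, Proc. Amer. Math. Soc. **26** (1970), 307–314.

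8. O. Nevanlinna and S. Reich, *Strong convergence of contraction semigroups and of iterative methods for accretive operators in Banach spaces*, Israel J. Math. **32** (1979), 44–58.

9. A. Pazy, *Strong convergence of semigroups of nonlinear contractions in Hilbert space*, J. Analyse Math. **34** (1978), 1–35.

10. P. Pinto and N. Pischke, *On computational properties of Cauchy problems generated by accretive operators*, Doc. Math. **28** (2023), 1235–1274.

11. R. Ríos-Zertuche, *Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions*, arXiv:2007.11699.

12. R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

13. H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.

14. Z.-B. Xu and G. F. Roach, *A necessary and sufficient condition for convergence of steepest descent approximation to accretive operator equations*, J. Math. Anal. Appl. **167** (1992), 340–354.
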